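# Identifying a Multiple-Index Model from a Single Level Set

Claude

*Autonomous unpublished manuscript*

Running headline: Multiple indices from one level set

ABSTRACT. In the multiple-index model of Chiou & Müller (2004), the mean is a sum of $M$ unknown smooth link functions of linearly independent indices. We ask how much of the model is determined by a single level set of the mean. Suppose that $M\ge5$, that no link is locally a polynomial of degree at most two, and that two links avoid an explicit exponential family. We show that an arbitrarily small piece of one level set then determines the number of indices and their directions. It also determines the links over the ranges met on that piece, up to a common factor and additive constants. The statement is false for $M=2,3,4$, even for orthogonal indices and monotone analytic links. As an application, the directions can be estimated from binary responses under a median restriction. Under smoothness, monotonicity, design and margin conditions, the rate of convergence does not depend on the dimension.

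Key words: additive index model, functional equation, identifiability, level set, maximum score, projection pursuit regression

## 1. Introduction

Regression models with several linear predictors are commonly interpreted through their fitted directions and link functions, so these components must be determined by the distribution of the data. Identifiability is usually studied under the premise that the regression function is known on an open set. There are situations where much less is available. A dose combination experiment may record only the combinations that produce one fixed effect. For a binary response whose latent error is restricted only to have conditional median zero, the data reveal the sign of the latent regression function but not its size (Manski, 1985). In both cases one observes a single level set.

Chiou & Müller (2004) introduced the multiple-index semi-parametric (MUSE) model, in which each of several indices enters through its own unknown link. Their identifiability condition (M6) is phrased in terms of level sets. For each rival set of directions, it asks for a level set containing two points at which all rival indices but one agree. This condition can fail in ordinary cases. If there are as many indices as predictors and the link derivatives lie between two positive constants, then for rivals close to the truth the mean is strictly monotone along the lines in question. The condition nevertheless raises a question: *does one level set by itself determine the model?*

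Later work has used more information. Lin & Kulasekera (2007) and Yuan (2011) established identifiability from the whole regression function, where the obstructions are linear and quadratic links; see also Chen & Samworth (2016). When the directions are known, additive components are determined by the family of all level sets (Debreu, 1960; Horowitz, 2001), and Bouyssou & Marchant (2009) studied additive representations of a partition into finitely many ordered categories. With known directions, uniqueness reduces to Pexider's equation (Aczél, 1966). With unknown directions, one must instead decide when a hypersurface has an additive equation in two linear coordinate systems. This resembles the problem of double translation hypersurfaces in web geometry (Pereira & Pirio, 2015), which concerns additive parametrizations. We have not found an earlier treatment of the present question.

We show that, apart from explicit degenerate links, the answer is affirmative for five or more indices, and that it can be negative for two, three or four. The rival model may have any number of indices, and no genericity condition is placed on either set of directions. Three continuous derivatives suffice, as in the original model.

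Section 2 states the assumptions and the identifiability results, and section 3 gives examples showing their limits. Estimation from binary responses is treated in section 4, followed by concluding remarks in section 5. The proofs are collected in two appendices.

## 2. Level sets of the MUSE model

### 2.1. Model and assumptions

A *MUSE function* with $M$ indices is a function

$$m(x)=\sum_{k=1}^M g_k(x^T\beta_k) \tag{1}$$

on an open subset of $\mathbb R^p$. Here $\beta_1,\dots,\beta_M$ are linearly independent unit vectors, and the links $g_k$ are three times continuously differentiable on open intervals. A *piece* of the level set $L_c=\{m=c\}$ is a non-empty, connected, relatively open set $S\subset L_c$ on which $\nabla m\neq0$. We write $I_k=\{x^T\beta_k:x\in S\}$. A *rival* is a MUSE function

$$\tilde m(x)=\sum_{j=1}^N h_j(x^T\alpha_j), \tag{2}$$

defined near $S$, that takes a constant value $\tilde c$ on $S$. The number $N\le p$ is arbitrary, and the $\alpha_j$ need not lie in the span of the $\beta_k$.

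The following conditions concern $m$ only. Intervals always have positive length.

(L1) No link is constant on an interval, and at most one link is affine on some interval.

(L2) No link is a polynomial of degree at most two on an interval.

(L3) For at least two values of $k$, there is no interval on which $g_k'(t)=a_1e^{\tau_1t}+a_2e^{\tau_2t}$ with real constants $a_1,a_2,\tau_1,\tau_2$.

Condition (L2) implies (L1). Logistic, probit and logarithmic links, for instance, satisfy all three conditions. We call a MUSE function *purely exponential* if it has the form $\sum_k a_k\exp(\tau_kx^T\beta_k)$ with all $a_k\tau_k\ne0$ and no additive constant.

### 2.2. Identifiability

The first result shows that the only freedom left by a level set is an exponential factor.

**Theorem 1**

*Let $m$ satisfy (L1) with $M\ge5$, and let $S$ be a piece of $L_c$. If $M=5$, assume also that $m-c$ is not purely exponential near any point of $S$. Then for every rival $\tilde m$ there are $C\in\mathbb R$ and $\theta\in\mathbb R^p$ such that*

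$$\tilde m(x)-\tilde c=C\,e^{x^T\theta}\{m(x)-c\} \tag{3}$$

*on an open subset of $\mathbb R^p$ that contains a dense subset of $S$.*

Condition (L3) removes this factor, and (L2) then separates the components.

**Theorem 2**

*Let $m$ satisfy (L2) and (L3) with $M\ge5$, and let $S$ be a piece of $L_c$. Let $\tilde m$ be a rival none of whose links is constant on an interval. Then $N=M$ and, after relabelling and changing signs of the rival indices,*

$$\alpha_k=\beta_k,\qquad h_k=Cg_k+c_k\ \text{ on } I_k,\qquad k=1,\dots,M,$$

*for constants $C\neq0$ and $c_1,\dots,c_M$.*

The common factor and the additive constants cannot be recovered from $S$, and neither can the values of $g_k$ away from $I_k$.

## 3. Limits of identifiability

The number five cannot be lowered.

**Proposition 1**

*For each of $M=2,3,4$ there are two MUSE functions with $M$ indices that share a piece of a level set and whose directions differ, even up to order and sign. Both have orthogonal directions and strictly monotone analytic links satisfying (L2) and (L3).*

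For $M=4$, put $\bar x=x_1+\dots+x_4$. Expansion in complex exponentials gives

$$\prod_{k=1}^4\cos x_k-\prod_{k=1}^4\sin x_k=\frac14\sum_{k=1}^4\cos(\bar x-2x_k),$$

a limiting case of Jacobi's formulae for products of four theta functions (Whittaker & Watson, 1927, §21.22). Hence, near $(\pi/4,\dots,\pi/4)$,

$$\sum_{k=1}^4\log\tan x_k=0\quad\Longleftrightarrow\quad\sum_{k=1}^4\cos(\bar x-2x_k)=0 .$$

Both sets of directions are orthogonal, and they have no direction in common. For $M=3$, take

$$\log\cos x_1+\log\cos x_2-\log\cos x_3\quad\text{and}\quad\cos(x_1+x_2)+\cos(x_1-x_2)-2\cos x_3$$

near a common zero with $0<x_2<x_1<x_3<\pi/2$. Holding $x_3$ fixed gives $M=2$ and proves the proposition.

The factor in (3) occurs for every $M$. If $m=g(x_1)+\sum_{k\ge2}e^{x_k}$, then $e^{\tau x_1}(m-c)$ is a MUSE function with indices proportional to $x_1$ and $x_k+\tau x_1$. One unrestricted link is therefore not enough in (L3). Sums of two exponentials must be excluded as well. For

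$$m=e^{3x_1}+e^{6x_1}+e^{3x_2}+e^{6x_2}-\sum_{k\ge3}e^{x_k},\qquad h(t)=e^t+e^{-2t},$$

one has

$$e^{-2x_1-2x_2}m=h(x_1-2x_2)+h(x_2-2x_1)-\sum_{k\ge3}e^{x_k-2x_1-2x_2}.$$

## 4. Estimation from binary responses

### 4.1. The estimator

Consider independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$, where $Y=1\{m(X)+\varepsilon>0\}$ and $\varepsilon$ has conditional median zero. The form of the error distribution and its dependence on $X$ are unspecified. We assume the following.

(B1) $X$ has a bounded density that vanishes outside $\{\|x\|<R\}$ and is bounded away from zero on an open set $U$ meeting $L_0$. For some $c_0>0$,
$$\{2P(Y=1\mid X)-1\}\,m(X)\ge c_0\,m(X)^2 .$$

(B2) For fixed $\delta,K>0$ and an integer $s\ge4$, $m$ belongs to the class $\mathcal M$ of MUSE functions with $M$ indices that satisfy two requirements. The matrix of directions has smallest singular value at least $\delta$. The links satisfy $h_k'\ge\delta$ and $|h_k^{(\nu)}|\le K$ on $[-R,R]$ for $0\le\nu\le s$.

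Following the maximum score principle of Manski (1985), let $\hat m(x)=\sum_k\hat g_k(x^T\hat\beta_k)$ be a measurable maximizer over $\tilde m\in\mathcal M$ of

$$\sum_{i=1}^n(2Y_i-1)\,1\{\tilde m(X_i)>0\}.$$

### 4.2. Asymptotic properties

**Theorem 3**

*Assume (L2), (L3), (B1), (B2) and $M\ge5$. After relabelling and changing signs of the estimated indices,*

$$\max_k\|\hat\beta_k-\beta_k\|=O_p\big(n^{-s/(3s+1)}\big).$$

*Moreover, for every piece $S\subset U$ of $L_0$,*
$$\inf_C\,\max_k\,\sup_{I_k}|\hat g_k'-Cg_k'|\xrightarrow{p}0 .$$

The exponent depends on neither $p$ nor $M$. As $s$ grows, it approaches the exponent $1/3$ of the linear maximum score estimator (Kim & Pollard, 1990).

## 5. Concluding remarks

Additional indices make the MUSE model more flexible as a regression function, but they make its level sets more rigid. A plane curve is locally additive in almost any linear coordinates, whereas under (L2) and (L3) a level set with five indices is additive in only one set of directions.

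We have not classified all coincidences of level sets for $M=3$ and $M=4$. The case excluded from theorem 1 belongs to that problem, since dividing a sum of five exponentials by one of its terms leaves four indices. We do not claim that the rate in theorem 3 is optimal, and computation of the estimator is not addressed.

## Appendix A. Proof of theorem 1

We first reduce to the case where both sets of directions are bases of the same space (A.1). An algebraic lemma then restricts these bases (A.2). This settles the case where the second fundamental form of $S$ is non-singular (A.3). The remaining level sets are cones (A.4). Angle brackets denote linear spans, and $\partial_w$ is the derivative in direction $w$.

### A.1. Reduction

Put $F=m-c$ and $H=\tilde m-\tilde c$. On $S$ we have $\nabla H=\lambda\nabla F$ for a $C^2$ function $\lambda$. Differentiating along $S$ shows that the symmetric form $\nabla^2H-\lambda\nabla^2F$ vanishes on the tangent spaces. Hence there is a unique $C^1$ map $u:S\to\mathbb R^p$ with

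$$\nabla^2H-\lambda\nabla^2F=u\nabla F^T+\nabla Fu^T,\qquad d\lambda=u^Tdx\quad\text{on }S. \tag{4}$$

It suffices to show that every piece contained in $S$ has a point near which (3) holds for some $C,\theta$. Indeed, $u=\lambda\theta$ near such a point. On a component of $\{\lambda\ne0\}$, the $C^1$ map $u/\lambda$ then has zero derivative on a dense set, so it is a constant $\theta$. By (4), $\lambda=Ce^{x^T\theta}$ on this component, which is therefore closed and equals $S$. If $\lambda\equiv0$, all the local constants $C$ are zero.

From now on we shrink $S$ and its neighbourhood freely, and we do not normalize directions. Call a MUSE function *regular* if the first and second derivatives of its links vanish nowhere, except that one link may be affine with non-zero slope. The gradient of a regular function with at least two terms has constant direction on no open set.

Where one link has non-zero derivative, the other indices vary freely on $S$. By (L1) we may therefore assume that $F$ is regular, and then any $M-1$ indices vary freely on $S$. Let $V$ be the span of the normals of $S$, and shrink $S$ until $\dim V$ is minimal. Part (i) of the next lemma is Pexider's classical argument.

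**Lemma 1**

*Let $F=\sum f_k(x^T\beta_k)$ be regular with at least three terms and vanish on $S$.*

*(i) If $\sum\phi_k(x^T\beta_k)=0$ on $S$ with $\phi_k\in C^1$, then this sum equals $\kappa F$ locally, for a constant $\kappa$.*

*(ii) The $\beta_k$ span $V$ unless $F$ is locally purely exponential.*

*Proof.* In (i) the two gradients are parallel on $S$, so $\phi_k'/f_k'=\phi_l'/f_l'$ there. Any two indices vary freely, so these ratios equal one constant. For (ii), let $w\perp V$. By (i), $\partial_wF=\kappa F$, and so $(w^T\beta_k)f_k''=\kappa f_k'$. If $\kappa\neq0$, then $F=\kappa^{-1}\sum(w^T\beta_k)f_k'$ is purely exponential. If $\kappa=0$, then $w\perp\beta_k$ for the non-affine terms, and $\partial_wF=0$ gives the same for the affine term. ∎

If $F$ is purely exponential, divide it by one of its terms. This does not affect the assertion (3). The result is regular, has $M-1$ terms, and is not purely exponential because it contains a non-zero constant. By lemma 1 and our hypotheses, the directions of $F$ now form a basis of $V$, and $d=\dim V\ge5$. In particular we may assume that no $\alpha_j$ is normal to $S$ at any point.

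If $\lambda\equiv0$, every $h_j'$ vanishes on the range of its index, so $H=0$ near $S$. Otherwise we may assume that $\lambda$ vanishes nowhere. After shrinking $S$ and merging affine terms, $H$ is regular, with at least $d$ terms. If it is purely exponential, divide it by one of its terms. Its directions then also form a basis of $V$.

Both functions now depend only on the projection of $x$ on $V$. After a linear change of coordinates,

$$V=\mathbb R^d,\qquad F=\sum_{i=1}^df_i(x_i),\qquad H=\sum_{j=1}^dh_j(\eta_j),\qquad\eta_j=x^T\alpha_j .$$

Let $e_i$ be the coordinate vectors and $b_j$ the basis dual to the $\alpha_j$. The roles of $F$ and $H$ are now symmetric.

### A.2. Two auxiliary results

For vectors $a,b$, write $ab=(ab^T+ba^T)/2$ and $a^2=aa$. These behave as products of linear forms and pass to quotient spaces. For subspaces $A,B$, let $AB$ be the span of the products, and put $A^2=AA$. The next proof uses the classical device of tangential projection, which goes back to Terracini.

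**Lemma 2**

*Let $\Gamma$ be a set of at most $2d$ vectors spanning $V=\mathbb R^d$, where $d\ge5$. Put $W=\langle\gamma^2:\gamma\in\Gamma\rangle$ and $\mathcal K(v)=\{u:uv\in W\}$. Then at least one of the following holds.*

*(a) There are $z\neq0$ and a non-zero homogeneous polynomial $P$ such that $\mathcal K(v)\subset\langle z\rangle$ whenever $P(v)\neq0$.*

*(b) $\Gamma$ lies in the union of two three-dimensional subspaces.*

*Proof.* Assume that (b) fails. The space $\mathcal K(v)$ is the kernel of a matrix that is linear in $v$. Let $P$ be a non-zero minor of maximal order. By Cramer's rule, where $P\neq0$ the kernel is spanned by values of homogeneous polynomial maps $u(v)$ with $u(v)v\in W$ for all $v$.

We show that every non-zero map of this kind has constant direction. This gives (a). Indeed, such a direction lies in every $\mathcal K(v)$, and two independent ones $z_1,z_2$ would yield the map $v_1z_1+v_2z_2$, whose direction varies.

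We have $\dim W\le2d<d(d+1)/2$. We can therefore work on an open set where $u\ne0$, $v^2\notin W$, and $v$ lies in no proper subspace spanned by elements of $\Gamma$. There $u$ and $v$ are independent. Let a bar denote reduction modulo $\langle u,v\rangle$, so that $\bar V$ has dimension $q=d-2\ge3$. Put $L\xi=\overline{u'\xi}$, where $u'$ is the Jacobian of $u$.

*Step 1: constraints on $\bar W$.* The space $W$ contains $uv$ and all its derivatives

$$u\xi+(u'\xi)v,\qquad\xi\in V. \tag{5}$$

These span at least $d$ dimensions, because modulo $v$ the elements (5) span $d-1$ dimensions while $uv$ vanishes. All of them reduce to zero in $\bar W$, so $\dim\bar W\le q+2$. A second differentiation gives

$$(L\xi)\bar\chi+(L\chi)\bar\xi\in\bar W,\qquad\xi,\chi\in V. \tag{6}$$

Let $A\subset\bar V$ have dimension $r$. Modulo $A$, the space $\bar W$ contains the squares of a basis, and so has dimension at least $q-r$. Thus

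$$\dim(\bar W\cap A\bar V)\le r+2, \tag{7}$$

and the same holds after complexification.

The set $\bar\Gamma$ does not lie in two planes. Otherwise $\Gamma$ would lie in two four-dimensional subspaces containing $v$. By the choice of $v$, neither is spanned by elements of $\Gamma$, and (b) would follow.

If $q=3$, then $\dim\bar W\le5$, so a real symmetric bilinear form $Q\neq0$ annihilates $\bar W$. In particular its quadratic form vanishes on $\bar\Gamma$. The real zeros of a singular ternary quadratic form lie in two planes, so $Q$ is non-singular. It follows that, for any $q$,

$$a\bar V\not\subset\bar W\quad\text{for every }0\ne a\in\bar V, \tag{8}$$

since otherwise (7) forces $q=3$ and $Q(a,\cdot)=0$.

*Step 2: $L=0$.* Taking $\chi=u$ and $\chi=v$ in (6) and using (8), we get $Lu=Lv=0$. Thus $L$ acts on $\bar V$, and $u'u=c_1u+c_2v$ for smooth scalars $c_1,c_2$. By (5), $u^2+c_2v^2\in W$.

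On a smaller open set, choose a smooth complex function $t$ with $t^2=c_2$ that vanishes either everywhere or nowhere. Then $(u\pm tv)^2$ lies in the complexification of $W$. Differentiating twice and reducing shows that $\{(L\pm t)\bar\xi\}^2$ lies in the complexification of $\bar W$. The latter therefore contains $A_\pm^2$, where $A_\pm$ is the range of $L\pm t$. By (7), $\dim A_\pm\le2$.

Suppose $t\neq0$. Then $A_++A_-$ is the whole complexified space, so $q\le4$.

- If $q=3$, then $Q$ vanishes on a complex plane and is singular.
- If $q=4$, counting dimensions shows that the complexification of $\bar W$ equals $A_+^2\oplus A_-^2$. Every square in this space comes from $A_+\cup A_-$, so $\bar\Gamma$ lies in two real planes.

Both conclusions were excluded in step 1. Hence $t=0$, and $A=A_\pm$ is the range of the real map $L$.

If $\dim A=1$, then (6) gives $A\bar V\subset\bar W$, contradicting (8). If $\dim A=2$, choose $\xi_1,\xi_2\in\bar V\setminus A$ with independent images under $L$. The elements $(L\xi_i)\xi_i$ of $\bar W\cap A\bar V$ are independent modulo $A^2$. This intersection then has dimension at least five, contradicting (7). Thus $L=0$.

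*Step 3: constant direction.* We now have $u'\xi=\phi(\xi)u+\psi(\xi)v$ on an open set, for linear forms $\phi,\psi$ depending smoothly on $v$. Differentiate in direction $\chi$ and reduce. Symmetry of second derivatives gives $\psi(\xi)\bar\chi=\psi(\chi)\bar\xi$. As $q\ge2$, this forces $\psi=0$. The polynomial map $u$ therefore has constant direction on an open set, and hence everywhere. ∎

**Lemma 3**

*Let $G$ be regular on an open subset of $\mathbb R^3$.*

*(i) Let $\zeta\ne0$ be a linear form. Suppose $G$ has three terms, or has two terms whose indices together with $\zeta$ are linearly independent. If $\partial_wG=\Xi(G,\zeta)$ for a vector $w$ and a $C^1$ function $\Xi$, then $\Xi_1(G,\zeta)$, the derivative in the first argument, is constant on some open subset.*

*(ii) Suppose $G$ has three terms, $\phi\in C^3$ and $\phi'\neq0$. If $\phi(G)$ is additive in some linear coordinates, then $\phi''(G)\equiv0$.*

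*Proof.* (i) Write $G=\sum\gamma_i(t_i)$ and $\zeta=\sum z_it_i$, with $t_3=\zeta$ in the two-term case. Then

$$w_i\gamma_i''=\Xi_1\gamma_i'+\Xi_2z_i .$$

Suppose all three determinants $\gamma_i'z_k-\gamma_k'z_i$ are non-zero on some box. Then $\Xi_1$ is a function of each pair $(t_i,t_k)$ alone, so it is constant. Otherwise one determinant vanishes on a box. In the three-term case, regularity then forces $z_i=z_k=0$ for that pair. In the two-term case, $z_1=z_2=0$ from the start. For such a pair, $\Xi_1=w_i\gamma_i''/\gamma_i'=w_k\gamma_k''/\gamma_k'$, which is again constant.

(ii) Let $\phi(G)=\sum k_j(\zeta_j)$, and suppose $\phi''(G)\ne0$ on an open set. Then $\partial G/\partial\zeta_j=k_j'(\zeta_j)/\phi'(G)$. By (i), $k_j'(\zeta_j)\phi''(G)/\phi'(G)^2$ is constant on a smaller set. We may assume that $G$ and $\zeta_j$ vary independently there, so $k_j'$ is constant. Doing this for $j=1,2,3$ gives $\nabla G$ a constant direction on an open set, which is impossible. ∎

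### A.3. The non-singular case

Suppose the second fundamental form of $S$ is non-singular at some point. Then $(\tau,x)\mapsto\tau\nabla F(x)$ is a local diffeomorphism from $(0,\infty)\times S$ to $V$. By shrinking $S$, we can thus keep $\nabla F$ off the zeros of any given non-zero homogeneous polynomial.

Apply lemma 2 to $\Gamma=\{e_1,\dots,e_d,\alpha_1,\dots,\alpha_d\}$. By (4), $u(x)\in\mathcal K(\nabla F(x))$ on $S$.

*Case (a).* Here $u$ is a multiple of $z$. We may assume $\nabla F\notin\langle e_i,\alpha_j,z\rangle$ for all $i,j$. By (4), $\lambda=\Lambda(\zeta)$ and $u=\Lambda'(\zeta)z$, where $\zeta=x^Tz$ and $\Lambda\in C^2$. Near $S$, define

$$T=\nabla^2H-\Lambda\nabla^2F-(\Lambda'/\Lambda)\,z\nabla H^T-\Lambda'\,\nabla Fz^T .$$

Then $T=0$ on $S$. The entry

$$e_i^TTb_j=(e_i^T\alpha_j)h_j''-(e_i^Tb_j)\Lambda f_i''-(e_i^Tz)(\Lambda'/\Lambda)h_j'-(z^Tb_j)\Lambda'f_i'$$

depends only on $x_i$, $\eta_j$ and $\zeta$. These three are constant along a direction transversal to $S$. Hence $T=0$ on an open subset of $V$ meeting $S$.

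If $\Lambda'\equiv0$, then $H-\Lambda F$ is affine and vanishes on $S$ together with its gradient, so it is zero. Otherwise we may assume $\Lambda'\neq0$. The equation $T=T^T$ then says that $\nabla H-\Lambda\nabla F$ is parallel to $z$. Thus $H-\Lambda F$ is a function of $\zeta$ vanishing on $S$, and again $H=\Lambda F$. Substitution gives

$$0=T=(\Lambda''-\Lambda'^2/\Lambda)\,F\,zz^T .$$

So $\Lambda$ is exponential, and (3) holds.

*Case (b).* Let $\Gamma\subset V_1\cup V_2$ with $\dim V_i=3$, so that $d\le6$. Split $F=F_1+F_2$ and $H=H_1+H_2$, where the directions of $F_i$ and $H_i$ lie in $V_i$.

If $d=6$, the two groups of variables are independent and each summand has three terms. Since $F_1=-F_2$ implies $H_1=-H_2$, locally $H_1=\phi(F_1)$ and $H_2=-\phi(-F_2)$, with $\phi'=\lambda\neq0$. By lemma 3(ii), $\phi$ is affine, and $H=CF$.

If $d=5$, let $V_1\cap V_2=\langle z\rangle$ and $\zeta=x^Tz$. Each basis splits into three vectors spanning one $V_i$ and two vectors that span the other together with $z$. Label so that $F_2=f_4(x_4)+f_5(x_5)$. We may assume that neither $\nabla F_i$ is parallel to $z$. The three variables belonging to either $V_i$ then vary freely on $S$. Arguing as for $d=6$ at each fixed $\zeta$, we get

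$$H_1=\Phi(F_1,\zeta),\qquad H_2=-\Phi(-F_2,\zeta),$$

for a $C^3$ function $\Phi(t,\zeta)$ with $\Phi_t\ne0$. Let $\Psi(\cdot,\zeta)$ be its inverse.

Choose $w$ orthogonal to $e_4,e_5$ with $w^Tz=1$. Then $\partial_wH_2=-\Phi_\zeta(-F_2,\zeta)$ is a function of $(H_2,\zeta)$. Lemma 3(i) gives $\Phi_{\zeta t}=\kappa\Phi_t$ for a constant $\kappa$. The same argument applies to $\Psi$ on the side where $H$ has two terms. Thus

$$\Phi_\zeta=\kappa\Phi+\ell(\zeta),\qquad\Psi_\zeta=\tilde\kappa\Psi+\tilde\ell(\zeta). \tag{9}$$

If $\Phi_{tt}\equiv0$, then $\Phi=Ce^{\kappa\zeta}t+k(\zeta)$ and $H=Ce^{\kappa\zeta}F$, as required.

It remains to exclude $\Phi_{tt}\neq0$. Insert (9) in the identity $\Phi_\zeta+\Phi_t\Psi_\zeta=0$ and differentiate in $t$. This gives

$$\kappa+\tilde\kappa+\frac{\Phi_{tt}}{\Phi_t}\{\tilde\kappa t+\tilde\ell(\zeta)\}=0 .$$

The ratio $\Phi_{tt}/\Phi_t$ does not depend on $\zeta$, so $\tilde\ell$ is constant. By symmetry, so is $\ell$.

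If $\kappa=0$, then $H_1-\ell\zeta=\phi(F_1)$ with $\phi''\ne0$, contradicting lemma 3(ii). The case $\tilde\kappa=0$ is symmetric.

If $\kappa\tilde\kappa\ne0$, move constants between the summands to make $\ell=\tilde\ell=0$. Away from $t=0$ we then have $\Phi=Ce^{\kappa\zeta}|t|^\omega$, where $\omega=-\kappa/\tilde\kappa\notin\{0,1\}$. Also $\partial_wH_2=\kappa H_2$, so $H_2$ is purely exponential, as in the proof of lemma 1. Therefore

$$E:=e^{-\kappa\zeta}H_2=\sum_ja_je^{x^T\mu_j}=-C\,|f_4(x_4)+f_5(x_5)|^\omega,$$

with $a_j\neq0$ and affinely independent $\mu_j$. Writing subscripts for derivatives, the last expression gives $E_{45}\neq0$ and $\omega EE_{45}=(\omega-1)E_4E_5$. Comparing coefficients of $e^{2x^T\mu_j}$ yields $\mu_{j4}\mu_{j5}=0$ for all $j$. Then $E_{45}=0$, a contradiction.

### A.4. The singular case

The second fundamental form is singular precisely when $\nabla^2F\,\xi\in\langle\nabla F\rangle$ for some tangent vector $\xi\ne0$. For regular $F$, this means that no link is affine and $\sum f_i'^2/f_i''=0$. Suppose this holds throughout $S$.

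By lemma 1(i), $\sum f_i'^2/f_i''=\kappa F$, and hence $(f_i'/f_i'')'=\kappa-1$. If $\kappa=1$, then $(f_i'/f_i'')_i$ is a constant non-zero vector orthogonal to all normals, which is impossible. After a translation and sign changes, we therefore have $f_i'=a_ix_i^\rho$ with $x_i>0$ and $\rho\ne0$, and $x^T\nabla F=0$ on $S$.

The same reasoning applies to $H$. The two origins agree, since their difference is orthogonal to all normals. Thus

$$f_i'=a_ix_i^\rho,\qquad h_j'=\tilde a_j\eta_j^{\tilde\rho},\qquad\sum_ia_ix_i^{\rho+1}=0\ \text{ on }S. \tag{10}$$

If the two bases agree up to order and scaling, lemma 1(i) gives $H=CF$. We show that they agree unless $\rho=\tilde\rho=1$.

From $\nabla^2F\,x=\rho\nabla F$, $\nabla^2H\,x=\tilde\rho\nabla H$ and (4), we obtain $u^Tx=(\tilde\rho-\rho)\lambda$ and $\nabla F^T(\nabla^2F)^{-1}\nabla F=0$. The determinant formula for a rank-two update in (4) then gives

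$$\det\nabla^2H=(\tilde\rho/\rho)^2\lambda^d\det\nabla^2F\quad\text{on }S. \tag{11}$$

*The case $\rho>-1$, $\rho\ne1$.* Suppose, say, that no $\alpha_j$ is parallel to $e_1$. Fix $x'=(x_3,\dots,x_d)$ and solve (10) for $x_2$ as a multivalued analytic function of $\log x_1$. As $x_1\to0$, there are countably many possible complex limits $x^0=(0,x_2^0,x')$.

Each branch $x_2^0$ is a non-linear analytic function of $x'$. For almost every $x'$, all the limits therefore have $x_2^0\ne0$ and $\eta_j(x^0)\neq0$ for every $j$. The points at which some branch of $\nabla H$ is parallel to $e_1$ lie on countably many complex lines through the origin, because this condition fixes the ratios of the $\eta_j^{\tilde\rho}$. For almost every $x'$, the limits avoid these lines too.

Fix such an $x'$. Starting on $S$, continue analytically along a path with $\log x_1\to-\infty$ that avoids the isolated zeros of $x_2$ and the $\eta_j$. Both (11) and $\nabla H=\lambda\nabla F$ persist, while $\nabla H$ and $\det\nabla^2H$ have finite non-zero limits.

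- If $\rho<0$, the direction of $\nabla F$ tends to that of $e_1$, which was excluded.
- If $\rho>0$, then $\lambda$ has a finite non-zero limit. By (11), so does $x_1^{\rho-1}$, contrary to $\rho\neq1$.

Hence the bases agree.

*The case $\rho<-1$.* We pass to the dual hypersurface $S^*=\nabla F(S)$. Its normal at $v=\nabla F(x)$ is $x$, because $x^Tdv=d(x^Tv)-v^Tdx=0$. Replacing $H$ by $-H$ if necessary, take $\lambda>0$. Define $F^*$ and $H^*$, up to constants, by

$$\nabla F^*(v)=\sum_i(v_i/a_i)^{1/\rho}e_i,\qquad\nabla H^*(v)=\sum_j(v^Tb_j/\tilde a_j)^{1/\tilde\rho}b_j .$$

On $S^*$ both gradients are parallel to $x$, and $v^T\nabla F^*=0$. This is a pair of the form (10), with bases $(e_i)$, $(b_j)$ and first exponent $1/\rho\in(-1,0)$. By the previous case these bases agree, and hence so do their duals.

*The remaining cases.* By symmetry we are left with $\rho,\tilde\rho\in\{-1,1\}$. If both equal one, then $\lambda$ is constant by (11). The linear map $\nabla H-\lambda\nabla F$ vanishes on $S$, which spans $V$, so $H=\lambda F$.

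Otherwise we may take $\rho=-1$, so that $S$ is open in $\{\sum a_i\log x_i=\text{const}\}$. A linear vector field $Bx$ is tangent to $S$ only if $\sum_{i,k}a_iB_{ik}x_k/x_i=0$ there. The vector $a=(a_i)$ has $d\ge5$ non-zero entries, so the exponent vectors $0$ and $e_k-e_i$, $k\ne i$, are distinct modulo $\langle a\rangle$. The functions $1$ and $x_k/x_i$ are therefore linearly independent on $S$, and $B$ is diagonal.

This excludes $\tilde\rho=1$, since a non-singular quadratic form is preserved by a space of linear fields of dimension $d(d-1)/2>d$. If $\tilde\rho=-1$, choose distinct $\tau_j$ with $\sum\tilde a_j\tau_j=0$. Then $B=\sum\tau_jb_j\alpha_j^T$ gives a tangent field and so is diagonal. Its eigenvectors $b_j$ are thus parallel to coordinate vectors, and the bases agree. This completes the proof of theorem 1. ∎

## Appendix B. Proofs of theorems 2 and 3

*Proof of theorem 2.* Condition (L3) excludes purely exponential functions, so theorem 1 applies. We have $C\ne0$, since no $h_j$ is constant on an interval. Extend the $\alpha_j$ to a basis of $\mathbb R^p$ with zero links, and let $(b_j)$ be the dual basis. For $j\neq l$, the equation $\partial_{b_j}\partial_{b_l}\tilde m=0$ and (3) give

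$$(\partial_{b_j}+\theta^Tb_j)(\partial_{b_l}+\theta^Tb_l)(m-c)=0 .$$

Differentiating with respect to the $k$th index, with the others held fixed, yields

$$P_j(d/dt)\,P_l(d/dt)\,g_k'=0,\qquad P_j(\tau)=b_j^T(\theta+\tau\beta_k).$$

If $\theta$ and $\beta_k$ are independent, so are two of the $P_j$. Their product is non-zero, has degree at most two and has simple real roots. Then $g_k'$ has the form excluded in (L3). Hence $\theta$ is a multiple of two different $\beta_k$, and $\theta=0$.

The rest is the usual argument for a known regression function (cf. Yuan, 2011). By (L2), there is an open set on which (3) holds and all $g_k'''\neq0$. On this set,

$$h_j''(x^T\alpha_j)\,\alpha_j=C\sum_kg_k''(x^T\beta_k)(\beta_k^Tb_j)\,\beta_k .$$

Given $k$, choose $j$ with $\beta_k^Tb_j\neq0$. Then $g_k''(x^T\beta_k)$ is a multiple of $h_j''(x^T\alpha_j)$, so $j\le N$ and $\alpha_j=\pm\beta_k$. Finally, $\nabla\tilde m=C\nabla m$ on all of $S$ by continuity. After relabelling and changing signs, comparison of coefficients gives $h_k'=Cg_k'$ on $I_k$. Any further link has zero derivative on the range of its index over $S$. This range is an interval, because $S$ lies in no hyperplane by lemma 1(ii). So $N=M$. ∎

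For theorem 3 we need a quantitative version. For $\tilde m\in\mathcal M$, let $D(\tilde m)$ be the minimum of $\sum_k\|\alpha_k-\beta_k\|$ over labellings and signs.

**Lemma 4**

*Assume (L2), (L3), (B2) and $M\ge5$. For each piece $S$ of $L_0$ with closure in $\{\|x\|<R\}$, there is $A<\infty$ such that $D(\tilde m)\le A\int_S|\tilde m|$ for all $\tilde m\in\mathcal M$, where the integral is with respect to surface measure.*

*Proof.* Otherwise there is a sequence with $D>0$ and $\int_S|\tilde m|=o(D)$. By the Arzelà–Ascoli theorem, we may assume that the directions converge and that the links converge in $C^3$. The limit vanishes on $S$. By theorem 2, after relabelling and changing signs, $\alpha_k\to\beta_k$ and $h_k'\to Cg_k'$ uniformly on $I_k$, with $C\ne0$.

We may also assume that $(\alpha_k-\beta_k)/D\to\Delta_k$, where $\Delta_k\perp\beta_k$ and not all $\Delta_k$ vanish. Taylor expansion gives, uniformly on $S$,

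$$\tilde m/D=\sum_kh_k(x^T\beta_k)/D+CJ+o(1),\qquad J=\sum_kg_k'(x^T\beta_k)\,x^T\Delta_k .$$

Thus $J$ is an $L_1(S)$ limit of functions that are additive in the true indices.

Take linear coordinates whose first $M$ members $x_k$ are these indices, and write $x^T\Delta_k=\sum_lB_{kl}x_l$. In the variables $t_k=g_k(x_k)$, $k\le M$, and $x_l$, $l>M$, the piece $S$ is open in the hyperplane $\sum t_k=0$. Put $\partial_k=\partial/\partial t_k$. The operators

$$\partial/\partial x_l\quad(l>M),\qquad(\partial_i-\partial_j)(\partial_k-\partial_l)\quad(i,j,k,l\le M\text{ distinct})$$

are tangential and annihilate additive functions. Passing to the limit in distributions, they annihilate $J$ on $S$.

For $l>M$ this gives $\sum_kB_{kl}g_k'=0$ on $S$. By lemma 1(i), $B_{kl}g_k''=\kappa g_k'$ for all $k$. Here $\kappa=0$ by (L3), and then $B_{kl}=0$ by (L2).

For distinct $k,l\le M$, put

$$\psi_{kl}=\partial_k\partial_lJ=(B_{kl}g_k''+B_{lk}g_l'')/(g_k'g_l').$$

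Then $\psi_{ik}-\psi_{il}-\psi_{jk}+\psi_{jl}=0$ on $S$. Since $M\ge5$, any four indices vary freely, so these identities hold on a full box. Consequently $w_k=(\psi_{ki}+\psi_{kj}-\psi_{ij})/2$ does not depend on the choice of $i,j$. It is therefore a function of $x_k$ alone, and $\psi_{kl}=w_k+w_l$. With $v_k=w_kg_k'$, this reads

$$B_{kl}g_k''+B_{lk}g_l''=v_kg_l'+v_lg_k'.$$

On a box where all $g_k''\ne0$, a mixed derivative gives $v_k'/g_k''+v_l'/g_l''=0$ for every pair. Hence all $v_k$ are constant, and so is $B_{kl}g_k''-v_lg_k'$.

For either of the two links singled out in (L3), this forces $v_l=0$ for all $l\neq k$. Thus every $v_l$ vanishes, and (L2) gives $B_{kl}=0$ for $k\ne l$. Each $\Delta_k$ is then both parallel and orthogonal to $\beta_k$, a contradiction. ∎

*Proof of theorem 3.* Let $\pi(\tilde m)$ be the probability that $1\{\tilde m(X)>0\}\ne1\{m(X)>0\}$. We use the following result (Tsybakov, 2004, theorem 1; see also Mammen & Tsybakov, 1999). Suppose that a class of sets contains the Bayes set and has $L_1(P)$ bracketing entropy $O(\epsilon^{-\varrho})$, with $0<\varrho<1$. Suppose also that the excess misclassification risk of a set is at least a constant times the squared probability of its symmetric difference with the Bayes set. Then the empirical risk minimizer has excess risk $O_p(n^{-2/(3+\varrho)})$.

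For $\tilde m\in\mathcal M$ there is a vector $w$ with $\|w\|\le\sqrt M/\delta$ and $w^T\alpha_k=1$ for all $k$, so that $\partial_w\tilde m\ge M\delta$. By Fubini's theorem, $P(|\tilde m(X)|\le\epsilon)\le A_0\epsilon$ uniformly over $\mathcal M$. The sup-norm entropy of $\mathcal M$ is $O(\epsilon^{-1/s})$, so the sets $\{\tilde m>0\}$ have bracketing entropy of the same order.

By (B1), $\{m>0\}$ is the Bayes set. A set whose symmetric difference with it has probability $\pi$ has excess risk at least $c_0\epsilon(\pi-A_0\epsilon)$ for every $\epsilon>0$, and hence at least $c_0\pi^2/(4A_0)$. Maximizing the score is the same as minimizing the empirical risk, so

$$\pi(\hat m)=O_p\big(n^{-s/(3s+1)}\big). \tag{12}$$

Now let $w$ be the vector above for the true $m$, and let $S_0$ be a piece of $L_0$ with compact closure in $U$. Members of $\mathcal M$ are uniformly bounded and uniformly Lipschitz. Hence there is $c_1>0$ with the following property. For $x\in S_0$ and $|\tau|<c_1|\tilde m(x)|$, the point $x+\tau w$ lies in $U$, and $\tilde m$ has the sign of $\tilde m(x)$ there. At the same point, $m$ has the sign of $\tau$, so the two signs differ on half of the segment. The map $(x,\tau)\mapsto x+\tau w$ is injective with Jacobian bounded away from zero. Therefore

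$$\int_{S_0}|\tilde m|\le A_1\pi(\tilde m),\qquad\tilde m\in\mathcal M. \tag{13}$$

The rate for the directions follows from (12), (13) and lemma 4.

For the links, take any sequence in $\mathcal M$ with $\pi\to0$. By (13), each of its subsequential $C^3$ limits vanishes on $U\cap L_0$. By theorem 2, each such limit has the true directions and satisfies $h_k'=Cg_k'$ on $I_k$. The link discrepancy in theorem 3 therefore tends to zero along every such sequence, and (12) completes the proof. ∎
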